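\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\mt}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\head}[1]{\medskip\noindent\underline{\textbf{#1:}}}

\title{A Short Proof of the Optimality of Trees Generated by TopDown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy decision tree algorithms never revise a split, so there is little reason to expect that the trees they pass through are the best of their size. Brutzkus, Daniely and Malach (2019) proved that this nevertheless holds for TopDown, a variant of ID3, when it learns a read-once DNF with two terms under the uniform distribution. We give a short, self-contained proof of their theorem. One integral formula for the information gain determines the order of the splits, with no numerical verification. A count of the variables that an accurate tree must read then gives optimality, with no rearrangement of trees. We also reprove their theorem on conjunctions under product distributions in a few lines.
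\end{abstract}

\section{Introduction}

ID3 \citep{quinlan} grows a decision tree by repeatedly splitting a leaf on the variable that is most informative about the label. Its TopDown variant \citep{km} also chooses the leaf greedily. Growth is usually stopped early, so it is natural to ask how the tree obtained after $t$ splits compares with the best tree that has $t$ internal nodes.

\citet{bdm} showed that TopDown loses nothing, for any $t$, in two settings. The first is that of conjunctions under product distributions. The second, their main result, is that of read-once DNFs with two terms under the uniform distribution. Its proof has two halves. To identify the tree that TopDown builds, they combine a theorem of \citet{fp} with five entropy inequalities, one of which is checked numerically in seven cases. To show that this tree is optimal, they put a competing tree in a normal form, compute the error reduction at its nodes, and move nodes around in a four-case induction.

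In this work we keep the division into two halves and replace the argument in each. For the first half, we write every relevant gain as the expectation of a rational function. All but one of the required comparisons can be read off this formula, and the remaining one reduces to $5^5>4\cdot 3^6$. For the second half, we fix the number of mistakes and bound the size from below. The only tool is that a tree which ignores a variable must err on every pair of inputs where that variable decides the label. Both theorems are obtained in full, for every rule of breaking ties, using only elementary calculus and counting.

\section{Related Work}

The closest work is \citet{bdm}, whose Theorems 5.1 and 6.1 are our Theorems \ref{thm:conj} and \ref{thm:main}. We know of no other proofs of these results. The trees $B_t$, the statements of Propositions \ref{prop:greedy} and \ref{prop:opt}, and the choice of which gains to compare are theirs. They also use the inequality $5^5>4\cdot3^6$, averaging over irrelevant variables, and an equivalent form of the monotonicity of $H(z)/z$.

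\citet{fp} proved that, under the uniform distribution, impurity-based algorithms find a smallest tree that computes a read-once DNF exactly. The rule that ID3 splits on a shortest term is due to them. We rederive the case we need from the fact that gain increases with correlation, which is also recorded by \citet[Proposition 2.3]{blt2}. Later work on top-down heuristics treats far larger classes of targets \citep{blt1,blt2,sgbh}. Its guarantees allow the output to be much larger than the tree it is compared with, so they do not give optimality at a fixed size.

Our tools are standard. The integral form of a second difference is classical; see \citet{deboor}. The sign-change argument in Lemma \ref{lem:cross} is the one behind Chebyshev's integral inequality. That ignoring a variable costs half of its influence is folklore; see \citet{odonnell} for background on influences. \citet[Lemma 8.1]{dm} use sensitive inputs in a related way, to bound the size of trees that compute Tribes functions exactly.

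\section{Preliminaries}
\label{sec:prelim}

\head{Distributional Assumptions}
An input is a point of $\{0,1\}^n$ with independent coordinates, the $i$th being $1$ with probability $p_i\in(0,1)$. Its label is given by a read-once DNF $f$, that is, a DNF in which no variable occurs twice. After flipping coordinates we may assume that $f$ has no negations.

\head{Decision Trees}
Each internal node reads a variable not read above it, and sends the input left on $0$ and right on $1$. The size $|T|$ is the number of internal nodes, and $\mt_t$ is the set of trees of size at most $t$. We write $p(v)$ for the probability of reaching a node $v$, and $q(v)$ for the conditional probability that $f=1$ there. A leaf is \emph{pure} if $q(v)\in\{0,1\}$. The error of $T$ is $\err(T)=\Pr[T\ne f]$, and $T$ is \emph{optimal in $\mt_t$} if it minimizes the error over $\mt_t$. The trees we construct carry majority labels at their leaves, which is the best labeling. Competing trees may carry any labels.

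When proving optimality, we consider only competitors that read no variable outside $f$. This loses nothing. Fixing the outside variables turns any tree $T$ into such a tree of no larger size, and by independence $\err(T)$ is an average of the errors of the trees so obtained.

\head{Algorithm}
Let $H(z)=-z\ln z-(1-z)\ln(1-z)$; the base of the logarithm does not affect the algorithm. Splitting a leaf $v$ on the $i$th variable creates a left child $v_0$ and a right child $v_1$. The \emph{gain} of the split is
\[
H(q(v))-(1-p_i)H(q(v_0))-p_iH(q(v_1)),
\]
and its \emph{weighted gain} is $p(v)$ times its gain. TopDown starts from a single leaf, and each iteration performs a split of largest weighted gain, with ties broken arbitrarily. We denote the tree after $t$ iterations by $T_t$. Splitting a pure leaf has gain zero. Once all leaves are pure we leave the tree unchanged; further splits would keep its error at zero.

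The \emph{mean iteration statistical consistency} (MIC) of \citet{bdm} is the average of $\err(T_t)-\min_{T\in\mt_t}\err(T)$ over $1\le t\le t^*$.

\section{Conjunctions and Product Distributions}

We start with a single term, where one leaf accounts for the whole lower bound.

\subsection{Setup and Additional Notations}

Let $f=x_1\wedge\dots\wedge x_k$, with the variables numbered so that $p_1\le\dots\le p_k$. Put $\pi_t=p_1\cdots p_t$ and $h(z)=H(z)/z$. Since $H$ is strictly concave and $H(0)=0$, the function $h$ is strictly decreasing on $(0,1]$.

\subsection{Main Result}

\begin{thm}[\citealp{bdm}]
\label{thm:conj}
For $1\le t\le k$, the tree $T_t$ is optimal in $\mt_t$. Hence the MIC of TopDown is zero for $1\le t^*\le k$.
\end{thm}

\begin{proof}
In a tree that reads only variables of $f$, all positive inputs reach the rightmost leaf $v$, and the other leaves are pure. Suppose $q=q(v)<1$. At $v$, variables outside $f$ have gain zero, while an unread $x_i$ with $i\le k$ has gain
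\[
H(q)-p_iH(q/p_i)=q\big(h(q)-h(q/p_i)\big).
\]
This is positive and strictly decreasing in $p_i$. So TopDown keeps splitting the rightmost leaf on an unread variable of $f$ with least $p_i$, and $\err(T_t)=\min(\pi_k,\pi_t-\pi_k)$. The rightmost leaf $v$ of a competitor in $\mt_t$ has $p(v)\ge\pi_t$, so it alone contributes error at least $\min(\pi_k,p(v)-\pi_k)\ge\err(T_t)$.
\end{proof}

\section{Read-Once DNF with Two Terms and Uniform Distribution}
\label{sec:dnf}

\subsection{Setup and Additional Notations}

\head{Learning Setup}
Inputs are uniform on $\{0,1\}^n$, and the target is
\[
f=f_{l,m}=(x_1\wedge\dots\wedge x_l)\vee(y_1\wedge\dots\wedge y_m),\qquad 1\le l\le m,
\]
where the $x_i$ and $y_j$ are $l+m$ distinct coordinates. Put $a=2^{-l}$ and $b=2^{-m}$, so that $a\ge b$.

\head{The Trees $B_t$}
A \emph{chain} is a sequence of internal nodes, each the right child of the one before. The following tree computes $f$. Its \emph{spine} is a chain that starts at the root and reads the $l$ $x$-variables. For $1\le r\le l$, its $r$th \emph{branch} is a chain that starts at the left child of the $r$th spine node and reads the $m$ $y$-variables.

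List the $l+lm$ internal nodes with the spine first, followed by branches $1,\dots,l$, each chain from top to bottom. Then $B_t$ is the tree whose internal nodes are the first $t$ on the list, or all of them if $t\ge l+lm$. Equality with $B_t$ is understood up to the order in which each chain reads its variables and, if $l=m$, up to exchanging the two terms.

\subsection{Main Result}

\begin{thm}[\citealp{bdm}]
\label{thm:main}
For every $t\ge1$ we have $T_t=B_t$, and this tree is optimal in $\mt_t$.
\end{thm}

\begin{cor}
The MIC of TopDown on $f_{l,m}$ is zero for every $t^*\ge1$.
\end{cor}

\subsection{Proof of Theorem \ref{thm:main}}

The two assertions of the theorem are Propositions \ref{prop:greedy} and \ref{prop:opt}. Their proofs are independent of each other.

\begin{prop}
\label{prop:greedy}
For every $t\ge1$ we have $T_t=B_t$.
\end{prop}

Let $S$ be the sum of two independent uniform random variables on $(0,1)$. For $0<\alpha\le\frac12$ and $0\le\beta\le\alpha$, define
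\[
K(\alpha,\beta)=\E\left[\frac{1}{\big(S+\frac{\beta}{\alpha(1-\beta)}\big)(1-\alpha S)}\right].
\]
Both factors in the denominator are positive and nonincreasing in $\alpha$. Hence \emph{$K$ is positive and nondecreasing in $\alpha$}. We need two more facts about $K$. Each is a short calculation, carried out in the supplementary material below.

\begin{lem}
\label{lem:gain}
Suppose that, conditioned on reaching an impure leaf, the two terms hold with probabilities $\alpha\ge\beta$. Then the variables of largest gain at this leaf are the unread variables of a term of probability $\alpha$, and their gain is $\frac{\alpha}{2}K(\alpha,\beta)$.
\end{lem}

\begin{lem}
\label{lem:cross}
If $0<b\le\frac14$, then $K(2b,b)>\frac12K(b,0)$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:greedy}]
Lemma \ref{lem:gain} gives $T_1=B_1$. Assume that $T_t=B_t$ with $1\le t<l+lm$. The impure leaves of $B_t$ are the ends of its unfinished, possibly empty, chains. After $i$ nodes of the spine, the leaf has $(p,\alpha,\beta)=(2^{-i},2^ia,b)$. After $i$ nodes of branch $r$, it has $(p,\alpha,\beta)=(2^{-r-i},2^ib,0)$. By Lemma \ref{lem:gain}, a best split at either leaf extends its chain; on the spine this uses $2^ia>b$ for $i\ge1$. The weighted gains of these splits are
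\[
\frac a2\,K(2^ia,b)\quad\text{on the spine},
\qquad\qquad
\frac{b}{2^{r+1}}\,K(2^ib,0)\quad\text{on branch }r .
\]

If $t<l$, then all branches are empty, and $b\le\frac14$ because $m\ge l\ge2$. Monotonicity and Lemma \ref{lem:cross} give, for every $r\ge1$,
\[
\frac a2\,K(2^ta,b)\ \ge\ \frac b2\,K(2b,b)\ >\ \frac{b}{2^{r+1}}\,K(b,0).
\]
So TopDown extends the spine.

If $t\ge l$, let $r$ be the first unfinished branch and let $i$ be its number of nodes. Every branch $r'>r$ is empty, and $2^{-r}K(2^ib,0)>2^{-r'}K(b,0)$ by monotonicity. So TopDown extends branch $r$. In both cases $T_{t+1}=B_{t+1}$.
\end{proof}

We turn to the second assertion.

\begin{prop}
\label{prop:opt}
For every $t\ge1$, the tree $B_t$ is optimal in $\mt_t$.
\end{prop}

By Section \ref{sec:prelim} we may work on the cube $\{0,1\}^{l+m}$ and count \emph{mistakes}, that is, misclassified points. A \emph{sensitive pair} for a variable consists of two points that differ only in that variable and have different labels. The sensitive pairs for a variable are disjoint, and a tree that never reads the variable errs on one point of each. Thus, for any target:
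\begin{equation}
\label{eq:read}
\parbox{0.8\linewidth}{\emph{A tree with fewer than $N$ mistakes reads every variable that has at least $N$ sensitive pairs.}}
\end{equation}
Applying this to subtrees gives the size bound we need.

\begin{lem}
\label{lem:size}
Let $1\le k\le l\le m$. If $T$ makes fewer than $2^k-1$ mistakes on $f_{l,m}$, then
\[
|T|\ge l+(l-k+1)m .
\]
\end{lem}

\begin{proof}
Fix $k$ and use induction on $l+m$. Each $x$-variable has $2^m-1$ sensitive pairs and each $y$-variable has $2^l-1$. By \eqref{eq:read}, $T$ reads all $l+m$ variables. This settles the case $l=k$.

Let $l>k$. If $l=m$, name the terms so that the root reads an $x$-variable. View the two subtrees of the root as trees on the other $l+m-1$ variables. Each makes fewer than $2^k-1$ mistakes on its restriction of the target.

Suppose the root reads an $x$-variable. The left subtree has target $y_1\wedge\dots\wedge y_m$, for which each $y$-variable has $2^{l-1}\ge2^k$ sensitive pairs. By \eqref{eq:read} it has size at least $m$. The right subtree has target $f_{l-1,m}$, so by induction
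\[
|T|\ge 1+m+\big[(l-1)+(l-k)m\big]=l+(l-k+1)m .
\]

Suppose the root reads a $y$-variable, so that $l<m$. The left subtree has target $x_1\wedge\dots\wedge x_l$, for which each $x$-variable has $2^{m-1}\ge 2^k$ sensitive pairs. It therefore has size at least $l$. The right subtree has target $f_{l,m-1}$, so
\[
|T|\ge 1+l+\big[l+(l-k+1)(m-1)\big]=l+(l-k+1)m+k. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:opt}]
For $t\ge l+lm$ the tree $B_t$ makes no mistakes.

Let $l\le t<l+lm$, and let $k\in\{1,\dots,l\}$ be the number of unfinished branches of $B_t$. Then $t<l+(l-k+1)m$, so by Lemma \ref{lem:size} every tree in $\mt_t$ makes at least $2^k-1$ mistakes. In $B_t$, exactly $2^{l-r}$ positive points reach the end of branch $r$. Only the ends of the last $k$ branches are impure, so $B_t$ makes at most $2^{k-1}+\dots+2+1=2^k-1$ mistakes.

Finally, let $t<l$ and $T\in\mt_t$. If every leaf of $T$ has $q\le\frac12$, then $T$ is no better than the constant $0$, while $B_t$ is no worse. Otherwise, at some leaf one of the terms has conditional probability above $\frac14$. The path to this leaf sets all variables of that term, except at most one, to $1$. Since $|T|\le t\le l-1$, the term has length $l$, we have $t=l-1$, and this path contains every internal node of $T$. So $T$ is $B_t$ up to its labels, and again $\err(T)\ge\err(B_t)$.
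\end{proof}

\section{Conclusion}

On two-term read-once DNFs, the optimality of TopDown has two separate causes. Weighted gains grow along a chain and halve from one branch to the next, so the algorithm completes the spine and then the branches in order. Lemma \ref{lem:size} shows that, beyond the spine, every tree must pay $m$ more nodes for each further improvement.

The delicate step is Lemma \ref{lem:cross}, which keeps the algorithm on the spine in its second iteration. Some such estimate is unavoidable, since for $l=m\to\infty$ the ratio of the two competing weighted gains tends to $\ln(5^5/3^6)/\ln4\approx1.05$. A natural next question is whether counting sensitive pairs can help with more terms and with product distributions, where \citet{bdm} conjecture that TopDown is usually close to optimal.

\appendix
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{Proofs for Section \ref{sec:dnf}}

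Both proofs use the identity
\begin{equation}
\label{eq:diff}
\varphi(u)-2\varphi(u+\delta)+\varphi(u+2\delta)
=\int_0^\delta\!\!\int_0^\delta\varphi''(u+s_1+s_2)\,ds_1\,ds_2
=\delta^2\,\E\big[\varphi''(u+\delta S)\big].
\end{equation}
It follows by integrating twice. It holds whenever $\varphi$ is continuous on $[u,u+2\delta]$ and has a continuous second derivative of constant sign in the interior.

\subsection{Proof of Lemma \ref{lem:gain}}

The leaf is impure, so $0<\alpha\le\frac12$. It has $q=\alpha+\beta-\alpha\beta$. A split creates two equally likely children, at which $f=1$ with probabilities $q-\delta$ and $q+\delta$. Here $\delta=\alpha-\alpha\beta$ for a variable of the term of probability $\alpha$, $\delta=\beta-\alpha\beta$ for a variable of the other term, and $\delta=0$ for a variable outside $f$. By strict concavity, the gain $H(q)-\frac12H(q-\delta)-\frac12H(q+\delta)$ is strictly increasing in $\delta\ge0$. This proves the first claim.

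For the best split, $\delta=\alpha(1-\beta)$ and $q-\delta=\beta$. Apply \eqref{eq:diff} with $\varphi=H$ and $u=\beta$. Since $H''(z)=-\frac1{z(1-z)}$, the gain is
\[
\frac{\delta^2}{2}\,\E\left[\frac1{(\beta+\delta S)(1-\beta-\delta S)}\right]
=\frac{\delta}{2(1-\beta)}\,\E\left[\frac1{(S+\beta/\delta)(1-\alpha S)}\right]
=\frac\alpha2\,K(\alpha,\beta). \tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:cross}}

We first treat the limiting case $b=0$, in which the integrand of $K(2b,b)-\frac12K(b,0)$ becomes
\[
g(s)=\frac1{s+\frac12}-\frac1{2s}=\frac{s-\frac12}{2s\,(s+\frac12)},\qquad 0<s<2 .
\]
Apply \eqref{eq:diff} to $\varphi(z)=z\ln z$, for which $\varphi''(z)=1/z$, with $\delta=1$ and $u\in\{\frac12,0\}$. This gives $\E[1/(S+\frac12)]=\frac52\ln5-3\ln3$ and $\E[1/S]=\ln4$. Therefore
\[
\E[g(S)]=\frac12\ln\frac{5^5}{4\cdot3^6}=\frac12\ln\frac{3125}{2916}>0 .
\]

Now let $0<b\le\frac14$. Over a common denominator, the integrand of $K(2b,b)-\frac12K(b,0)$ is
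\[
\frac{1-b}{(s+\frac12-bs)(1-2bs)}-\frac1{2s(1-bs)}
=\frac{s-\frac12}{2s\,(s+\frac12-bs)(1-bs)(1-2bs)}
=\frac{g(s)}{w(s)},
\]
where
\[
w(s)=\Big(1-\frac{bs}{s+\frac12}\Big)(1-bs)(1-2bs).
\]
Each factor of $w$ is positive and decreasing on $(0,2)$. Since $g$ is negative for $s<\frac12$ and positive for $s>\frac12$, we have $g(s)/w(s)\ge g(s)/w(\frac12)$ throughout $(0,2)$. Hence
\[
K(2b,b)-\tfrac12K(b,0)\ \ge\ \frac{\E[g(S)]}{w(\frac12)}\ >\ 0. \tag*{$\square$}
\]

\end{document}
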